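# A Short Proof of the Regret Bound for Adaptive Aggregation in Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Ortner's regret bound $49\cdot CDS\sqrt{AT\log(T/\delta)}$ for the reinforcement learning algorithm UCAgg, with the same constant and uniformly in $T$. The proof rests on one Bellman inequality in the true Markov decision process and on one sum to which all errors are charged. We also correct a radius in the original definition of the aggregated confidence sets, at no cost in the bound.

## 1 Introduction

Optimistic reinforcement learning algorithms have to solve a planning problem whenever they change their policy, and this is expensive when there are many states. Ortner's algorithm UCAgg [7] therefore merges states with overlapping confidence sets before planning. The main theorem of [7] shows that, compared with the algorithm UCRL2 of Jaksch, Ortner and Auer [5], this costs essentially a factor $C$ in the regret, where $C$ measures how loosely the merged sets are connected.

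The proof in [7] modifies the analysis of UCRL2 and imports six of its intermediate results. In this paper we prove the theorem directly from the Hoeffding–Azuma inequality. Two observations keep the argument short. First, the output of the planner satisfies a Bellman inequality in the *true* process, so that the average reward and the diameter of the aggregated model need not be considered. Second, the sum that bounds the estimation error also bounds all other errors, including the cost of changing policies. Thus there is no separate logarithmic bound on the number of episodes, and there are no lower order terms to absorb.

Analyses of UCRL2 and its variants without aggregation can be found in [2,4,6]. The algorithm of [1] pools observations of similar state-action pairs, but plans on the original state space. We know of no proof of the bound for UCAgg other than that of [7]. Section 7 compares the arguments and credits the ingredients we use.

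## 2 Setting

**Definition 1** A *Markov decision process (MDP)* $M$ consists of a set $\mathcal S$ of $S\ge2$ states, a set of $A$ actions, an initial state $s_1$, reward distributions on $[0,1]$ with means $r(s,a)$, and transition distributions $p(\cdot|s,a)$.

At step $t$ the learner is in state $s_t$, takes action $a_t$ and receives reward $r_t$. Let $\rho^*$ be the largest long-run average reward of a stationary policy. The *regret* after $T$ steps is $T\rho^*-\sum_{t=1}^T r_t$.

**Definition 2** The *diameter* $D$ is the least number such that, for all $s\ne s'$, some stationary policy leads from $s$ to $s'$ in at most $D$ steps in expectation.

We assume $D<\infty$ and note that $D\ge1$. For a distribution $q$ and a function $h$ we write $qh:=\sum_s q(s)h(s)$ and $\operatorname{sp}(h):=\max h-\min h$.

## 3 Aggregation

Suppose that each pair $(s,a)$ has two *ranges*. The range $\bar r(s,a)$ consists of the numbers in $[0,1]$ within distance $d_r(s,a)$ of an estimate $\hat r(s,a)$. The range $\bar p(s,a)$ consists of the distributions within $\ell_1$-distance $d_p(s,a)$ of an estimate $\hat p(\cdot|s,a)$.

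**Definition 3** The *connectivity* of a family of sets is the least $c$ such that any two members are the ends of a chain of at most $c$ members in which neighbors intersect. A partition of $\mathcal S$ into *meta-states* is an *aggregation of connectivity at most $C$* if, for each meta-state $J$ and action $a$, both $\{\bar r(s,a)\}_{s\in J}$ and $\{\bar p(s,a)\}_{s\in J}$ have connectivity at most $C$.

Let $J(s)$ be the meta-state containing $s$. A distribution over states induces one over meta-states by summation. This does not increase $\ell_1$-distances, and we use the same symbol for both.

The reward range of a meta-state is $\bar r(J,a):=\bigcup_{s\in J}\bar r(s,a)$. Its transition range $\bar p(J,a)$ is an $\ell_1$-ball of distributions over meta-states, with center $\hat p(\cdot|s_0,a)$ for an arbitrary $s_0\in J$ and radius $\lambda\max_{s\in J}d_p(s,a)$. As stipulated in [7], it is to enclose the individual ranges:
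$$\bar p(s,a)\subseteq\bar p(J,a)\qquad\text{for all }s\in J. \tag{1}$$

Here a correction is needed. In eq. (4) of [7], $\lambda$ is set to the connectivity $c$ of $\{\bar p(s,a)\}_{s\in J}$, and (1) is said to follow. However, if two balls of radius $d$ touch, the second can reach out to distance $3d$ from the center of the first. The triangle inequality along a chain gives (1) for $\lambda=2c-1$.

We therefore admit *any* $0<\lambda\le 2C-1$ for which (1) holds. This covers the corrected radius, and it covers the printed radius whenever that has the property claimed and used in [7]. Section 6 shows that without (1) the regret bound is false. For all admitted choices, the triangle inequality gives
$$\operatorname{diam}\bar r(J,a)\le 2C\max_{s\in J}d_r(s,a),\qquad \operatorname{diam}\bar p(J,a)\le 2(2C-1)\max_{s\in J}d_p(s,a). \tag{2}$$

## 4 Online Aggregation

### 4.1 The Algorithm

UCAgg has a parameter $\delta\in(0,1)$ and runs in episodes. Let $t_k$ be the first step of episode $k$, let $N_k(s,a)$ be the number of earlier visits to $(s,a)$, and put $n_k(s,a):=\max\{1,N_k(s,a)\}\le t_k$.

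**Algorithm 1** Episode $k$ of UCAgg [7]

1. Obtain $\hat r(s,a)$ and $\hat p(\cdot|s,a)$ by dividing the accumulated rewards and transition counts of $(s,a)$ by $n_k(s,a)$. Set
$$d_r(s,a):=\sqrt{\frac{7\log(2SAt_k/\delta)}{2n_k(s,a)}},\qquad d_p(s,a):=\sqrt{\frac{14S\log(2At_k/\delta)}{n_k(s,a)}}. \tag{3}$$
2. Choose an aggregation such that for all actions $a$,
$$n_k(s,a)\le 2n_k(s',a)\quad\text{whenever }J(s)=J(s'). \tag{4}$$
3. Run *extended value iteration*: starting from $u_0:=0$, compute
$$u_{i+1}(J):=\max_a\ \max_{\tilde r\in\bar r(J,a),\ \tilde p\in\bar p(J,a)}\big(\tilde r+\tilde p\,u_i\big) \tag{5}$$
until $\operatorname{sp}(u_{i+1}-u_i)<1/\sqrt{t_k}$. Let $\pi_k(J)$ be a maximizing action in the last update.
4. Play $a_t:=\pi_k(J(s_t))$. End the episode when the pair $(s,a)$ about to be played has already been played $n_k(s,a)$ times in this episode.

Choices left open may depend on the past in any way. The algorithm is well defined because iteration (5) meets its stopping rule whenever ranges of this form contain an MDP of finite diameter [5, Theorem 7], as balls of positive radius always do. Our estimates use only (5) and the stopping rule itself.

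### 4.2 The Regret Bound

**Theorem 1** (Ortner [7]) *Let UCAgg run from any initial state, using aggregations of connectivity at most $C$. With probability at least $1-\delta$, simultaneously for all $T>1$,*
$$T\rho^*-\sum_{t=1}^T r_t\ \le\ 49\cdot CDS\sqrt{AT\log(T/\delta)}.$$

## 5 Proof of Theorem 1

### 5.1 Preliminaries

Let $Z_1,Z_2,\dots$ be martingale differences, each of which, given the past, lies in an interval of length $R$. The Hoeffding–Azuma inequality [3, Lemma A.7] states that $\mathbb P(Z_1+\dots+Z_n>x)\le\exp(-2x^2/(nR^2))$ for $x>0$. Since $\sum_{n\ge1}(n+1)^{-2}<1$, for any $\eta\in(0,1)$ we have with probability at least $1-\eta^2$
$$Z_1+\dots+Z_n\le R\sqrt{n\log\big((n+1)/\eta\big)}\qquad\text{for all }n\ge1. \tag{6}$$

If value iteration in episode $k$ stops at index $i$, put
$$h_k(s):=u_i(J(s)),\qquad g_k:=\max_J\big(u_{i+1}(J)-u_i(J)\big).$$
The update (5) is monotone and commutes with adding constants. Hence $u_1\le u_0+1$ implies $u_{i+1}\le u_i+1$ for all $i$, so that $g_k\le1$.

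For a step $t$ of episode $k$ with $\operatorname{sp}(h_k)\le D$, let
$$X_t:=r(s_t,a_t)+p(\cdot|s_t,a_t)h_k-r_t-h_k(s_{t+1}),$$
and let $X_t:=0$ at all other steps. These are martingale differences with $R=2D$.

### 5.2 Dealing with Randomness

We may regard the successive outcomes of each pair $(s,a)$ as an i.i.d. sequence drawn in advance. Apply (6) to the following sequences.

- The centered rewards of each pair, with either sign, and $\eta=\delta/(2SA)$. The total failure probability is at most $2SA\eta^2\le\delta/4$.
- The centered indicators that the next state lies in $U$, for each pair and each $U\subseteq\mathcal S$, and $\eta=(\delta/(2A))^S$. The total failure probability is at most $SA2^S\eta^2\le S2^{-S}\delta\le\delta/2$.
- The sequence $(X_t)$, and $\eta=\delta/2$. The failure probability is at most $\delta/4$.

From now on we assume that none of these bounds fails. This event has probability at least $1-\delta$ and does not depend on $T$.

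For $n=N_k(s,a)\ge1$ we have $n+1\le t_k$. As $\|\hat p-p\|_1=2\max_U(\hat p(U)-p(U))$, the estimates for $(s,a)$ satisfy
$$|\hat r-r|\le\sqrt{\log(2SAt_k/\delta)/n}\le d_r,\qquad \|\hat p-p\|_1\le2\sqrt{S\log(2At_k/\delta)/n}\le d_p.$$
The ranges of an unvisited pair contain all possible values. Hence, by (1), in every episode and for all $s,a$,
$$r(s,a)\in\bar r(J(s),a),\qquad p(\cdot|s,a)\in\bar p(J(s),a). \tag{7}$$

### 5.3 A Bellman Inequality in the True MDP

By (7), the true parameters of $(s,a)$ compete in the maximum (5). Therefore
$$r(s,a)+p(\cdot|s,a)h_k\ \le\ u_{i+1}(J(s))\ \le\ h_k(s)+g_k\qquad\text{for all }s,a. \tag{8}$$
Hold $g_k$ and $h_k$ fixed. Let $\sigma_0=s,\sigma_1,\dots$ be a fresh trajectory of any policy $\pi$ in $M$, and let $\tau$ be a stopping time with finite mean. Summing (8) along the trajectory and taking expectations gives
$$\mathbb E\Big[\sum_{j<\tau}r(\sigma_j,\pi(\sigma_j))+h_k(\sigma_\tau)\Big]\le h_k(s)+g_k\,\mathbb E\tau .$$
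For an optimal policy and constant $\tau$, divide by $\tau$ and let $\tau\to\infty$ to obtain $\rho^*\le g_k$. For a fastest policy from $s$ to $s'$ and the hitting time $\tau$ of $s'$, drop the nonnegative rewards and use $g_k\le1$ to obtain $h_k(s')\le h_k(s)+D$. Thus
$$\rho^*\le g_k,\qquad\operatorname{sp}(h_k)\le D. \tag{9}$$

### 5.4 Splitting into Episodes

Fix $T>1$ and cut off the run after step $T$. Let $m$ be the number of episodes, and let $v_k(s,a)\le n_k(s,a)$ be the number of visits to $(s,a)$ in episode $k$. All errors will be charged to
$$W:=\sum_{k=1}^m\sum_{s,a}\frac{v_k(s,a)}{\sqrt{n_k(s,a)}}.$$
Each step contributes at least $1/\sqrt T$ to $W$. Each episode before the last has a pair with $v_k=n_k$, and so contributes at least $1$. Hence
$$\sqrt T\le W,\qquad m\le W+1\le2W. \tag{10}$$
On the other hand, for each pair $N_k\le n_k$ and $N_{k+1}=N_k+v_k\le2n_k$, so that
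$$\frac{v_k}{\sqrt{n_k}}=\frac{\sqrt{N_{k+1}}+\sqrt{N_k}}{\sqrt{n_k}}\big(\sqrt{N_{k+1}}-\sqrt{N_k}\big)\le(1+\sqrt2)\big(\sqrt{N_{k+1}}-\sqrt{N_k}\big).$$
This telescopes over $k$. The $SA$ final counts sum to $T$, so the Cauchy–Schwarz inequality gives
$$W\le(1+\sqrt2)\sqrt{SAT}. \tag{11}$$

### 5.5 Summing over Steps

If $T<2SA$, the regret is at most $T\le S\sqrt{AT}$ and the bound holds. So let $T\ge2SA$, and put
$$L:=\log(T/\delta)\ge1,\qquad B:=D\sqrt{56SL},\qquad\kappa:=2+1/\sqrt2.$$
The logarithms in (3), as well as $\log(2(T+1)/\delta)$, are then at most $2L$.

Consider a step $t\le T$ of episode $k$, and write $n:=n_k(s_t,a_t)$. By (3) and (4), all $s\in J(s_t)$ have $d_r(s,a_t)\le\sqrt{14L/n}$ and $d_p(s,a_t)\le\sqrt{56SL/n}$. Let $\tilde r,\tilde p$ be maximizers belonging to $a_t$ in the last update (5) at $J(s_t)$. By (7) they lie in the same ranges as the true parameters. Any two distributions satisfy $(q-q')u\le\frac12\|q-q'\|_1\operatorname{sp}(u)$, so (2), (9) and $S\ge2$ give
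$$\tilde r-r(s_t,a_t)\le\frac{CB}{\sqrt{2n}},\qquad \tilde p\,u_i-p(\cdot|s_t,a_t)h_k\le\frac{(2C-1)B}{\sqrt n}.$$
By (9), the stopping rule and $n\le t_k$, we also have
$$\rho^*\le g_k\le\tilde r+\tilde p\,u_i-h_k(s_t)+1/\sqrt n.$$
Adding the three inequalities yields
$$\rho^*-r_t\ \le\ h_k(s_{t+1})-h_k(s_t)+X_t+\frac{\kappa CB-B+1}{\sqrt n}. \tag{12}$$

Now sum (12) over $t\le T$, using (10). The differences of $h_k$ telescope within each episode and total at most $Dm\le2DW$. By Section 5.2, the $X_t$ total at most $2D\sqrt{2TL}\le3D\sqrt L\,W$. Since $2D+3D\sqrt L+1\le6D\sqrt L\le B$, we conclude from (11) that
$$T\rho^*-\sum_{t=1}^Tr_t\ \le\ \kappa CB\,W\ \le\ \kappa(1+\sqrt2)\sqrt{56}\cdot CDS\sqrt{ATL}.$$
The constant equals $6\sqrt{14}+10\sqrt7<48.91$. ∎

## 6 The Radius of the Aggregated Ranges

This section is not needed for Theorem 1. It shows that the inclusion (1) has to be read as part of the definition of UCAgg.

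**Proposition 1** *Suppose that $\lambda=c$ is used whether or not (1) holds. Then there is an MDP for which, under a suitable choice of aggregations with $C=11$, reference states and tie-breaking, the bound of Theorem 1 fails with probability tending to $1$ as $\delta\to0$.*

*Proof* Take states $x,z,b$ and $Y=\{y_1,\dots,y_{100}\}$, with $s_1=x$. There are two actions, which differ only in $x$. There, action 1 leads to a uniformly random state of $Y$, and action 2 leads to $z$. The process moves to $b$ with probability $\max\{0,(11-j)/10\}$ from $y_j$ and with probability $0.1$ from $z$; otherwise it returns to $x$. From $b$ it returns to $x$. All rewards equal $1$, except for a reward of $1-\gamma$ in $b$, where $\gamma>0$ is fixed below. After action 1 the process passes through $b$ with probability $0.055<0.1$, so action 2 is suboptimal.

Let $\ell:=\log(1/\delta)\to\infty$ and $T:=\lceil\ell^2\rceil$. Up to step $T$ the logarithms in (3) are $(1+o(1))\ell$. What follows holds with probability tending to $1$. In particular, the ranges of individual states contain the true parameters, as in Section 5.2.

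*First phase.* Merge no states and play action 1 outside $Y$. On $Y$, play action 1 until an episode starts with $\max_jd_p(y_j,1)\le0.16$. Then do the same with action 2. Positive counts at most double within an episode, and by the law of large numbers the counts of the $y_j$ for a given action agree up to a factor $1+o(1)$. As $0.16/\sqrt2>0.11$, all radii $d_p(y_j,a)$ end up in $[0.11,0.161]$. They remain there up to step $T$ if $Y$ is visited at most once more.

This phase takes at most $K\ell$ steps, for a constant $K\ge1$ independent of $\gamma$. With $\gamma:=K^{-1/2}$, all reward ranges contain $1$ throughout the phase. Hence $u_1\equiv1$ and all actions tie, so the prescribed actions are legitimate.

*Second phase.* Merge $Y$, with $s_0=y_1$. The estimates for $y_j$ and $y_{j+1}$ are at distance at most $0.2+o(1)$, and they coincide for $j\ge11$. So this is an aggregation of connectivity at most $11$, and it satisfies (4). Every distribution in $\bar p(Y,a)$ gives $b$ mass at least $1-\frac{11}2\cdot0.161>0.11$. Every distribution in the range of $(x,1)$ gives $Y$ mass at least $0.99$, because $d_p(x,1)\le\frac1{10}\max_jd_p(y_j,1)$.

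By monotonicity, all increments $u_{i+1}-u_i$ lie in $[u_1(b),1]$. It follows by induction that $x$ maximizes every $u_i$. Indeed, $u_{i+1}(J)\le1+u_i(J)\le u_{i+1}(x)$ for $J\in\{z,Y\}$, and $u_{i+1}(b)\le u_1(b)+u_i(x)\le u_{i+1}(x)$. With $\mu:=1+u_i(x)$ and $\Delta:=u_i(x)-u_i(b)\ge0$ we obtain
$$u_{i+1}\le\mu,\qquad u_{i+1}(z)\ge\mu-0.1\Delta,\qquad u_{i+1}(Y)\le\mu-0.11\Delta.$$
Since $0.99\cdot0.11>0.1$, action 2 is a maximizer in $x$ with respect to every $u_{i+1}$, as it trivially is for $u_0$. If ties are broken in its favor, $Y$ is not entered again and the second phase lasts until step $T$. The regret is then of order $\ell^2$, whereas the bound is $O(\ell^{3/2})$. ∎

## 7 Discussion

### 7.1 Related Proofs in the Literature

The overall plan of optimism, telescoping and a martingale bound is that of Jaksch et al. [5], which Ortner [7] carried over to aggregated states. Inequality (11) is also from [5]. Bounding a span by a travel time goes back to [5] and to Bartlett and Tewari [2]. That an inequality like (8) bounds the average reward is classical [8, Chapter 8]. A single confidence event for all episodes is used, for example, in [4,6].

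The most compact analysis of UCRL2 known to us is that of Lattimore and Szepesvári [6, Chapter 38]. It treats known rewards and exact planning without aggregation, and leaves the constant unspecified. It relies on a solution of the optimality equation in the optimistic model and on a separate logarithmic bound on the number of episodes. Section 5 needs neither.

### 7.2 What Has Been Removed

The six results that the proof in [7] imports from [5] are dealt with as follows.

| Imported in [7] | In Section 5 |
|---|---|
| Regret of episodes with failing confidence sets | Not needed |
| Near-optimality of value iteration for the optimistic average reward | Replaced by (8) |
| Span bound via the diameter of the optimistic model | Also replaced by (8) |
| Martingale bound with a logarithmic episode count | One use of (6), and $m\le2W$ |
| Bound on the sum $W$ | Proved by one telescoping step |
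| Absorption of lower order terms | Not needed, as all terms are multiples of $W$ |

We have not seen the episodes charged to $W$ in the analyses cited above. The estimate $m\le2W$ is far weaker than the logarithmic one, but it has the same form as the main term, and this is what reduces the final calculation to one line.
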